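# Sharp Convergence Rates for Regret-based Conversational Recommendation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommendation set of minimax regret is also a myopically optimal choice query. We determine what such sets achieve over a whole conversation, for noiseless users with linear utilities over a fixed number $d\ge3$ of attributes. Suppose every displayed set of at most $k$ products must have setwise max regret within a factor $\alpha\in(1,2]$ of optimal. For large $T$, the best max regret that can be guaranteed after $T$ rounds, over all catalogs, is $\Theta((kT)^{-2/(d-2)})$. The policy attaining this rate also makes true regret exponentially small, $\alpha^{-\Omega(T)}$, for all but an $O((kT)^{-2/(d-2)})$ fraction of users, measured by volume. Both the fraction and the exponent are optimal up to factors depending on $d$. The slack $\alpha>1$ is necessary: if exactly optimal sets are shown, minimax regret can remain at $\Omega(k^{-2/(d-2)})$ for arbitrarily many rounds.

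**Categories and Subject Descriptors:** I.2 [Artificial Intelligence]; F.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Algorithms, Theory

**Keywords:** recommender systems, preference elicitation, minimax regret, convergence rates

## 1. INTRODUCTION

A conversational recommender uses the products it displays in two ways. They are offers that the user may accept, and they form a question whose answer reveals her preferences. Viappiani and Boutilier [12] proved that these roles agree for one round: a set of $k$ products that minimizes setwise max regret also minimizes the worst-case regret left after the user chooses from it. This suggests that a system can learn simply by recommending well [13, 14].

A one-round theorem does not say whether such a system converges, or how fast. The simulations in [12] also raise a second question. True regret can be small well before max regret certifies it, and it is natural to ask how large this gap can be.

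We answer both questions for noiseless linear users with $d\ge3$ attributes. Call a policy *$\alpha$-faithful* if every set it displays has setwise max regret within a factor $\alpha$ of the best currently possible. Put
$$\gamma=\frac{2}{d-2}.$$
The following rates are worst cases over finite catalogs and convex initial utility sets. They hold for $T$ large in terms of $d,k,\alpha$, with constants depending only on $d$. Fractions and averages refer to the uniform distribution on the initial utility set.

1. **Certifying a product takes polynomially many rounds.** For $\alpha\in(1,2]$, the optimal max regret of an $\alpha$-faithful policy after $T$ rounds is $\Theta((kT)^{-\gamma})$.
2. **Finding it is exponentially faster for nearly everyone.** The same policy has true regret $\alpha^{-\Omega(T)}$ outside an $O((kT)^{-\gamma})$ fraction of users, and average true regret $O((kT)^{-2\gamma})$. All three orders are optimal.
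3. **Exact optimality can prevent convergence.** For $\alpha=1$, the worst-case minimax regret is $\Theta(k^{-\gamma})$, however long the conversation.

Thus any fixed slack lets a system serve nearly all users exponentially fast while showing only near-optimal sets. With no slack, there is no convergence guarantee independent of the catalog.

## 2. BACKGROUND

We first fix the model, then review earlier guarantees and the geometry we need.

### 2.1 Products and Users

A *catalog* is a finite set $X\subset[0,1]^d$. A user is a weight vector $w$ in the simplex $\Delta=\{w\ge0:\sum_iw_i=1\}$, and her utility for $x$ is $x(w)=w\cdot x$. Let $h(w)=\max_{x\in X}x(w)$. The *true regret* of $x$ is $h(w)-x(w)$.

We identify the affine hull of $\Delta$ with $\mathbb R^m$, where $m=d-1$, and write $B$ for its unit ball. Then $1/\gamma=(m-1)/2$. Products are affine functions, and the difference of two products has gradient of norm at most $\sqrt d$.

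The system starts with a compact convex *belief* $W_0\subseteq\Delta$ of positive volume that contains the user. In each round it shows a nonempty *slate* $Z\subseteq X$ of at most $k\ge2$ products. The user selects a best $z\in Z$, breaking ties arbitrarily, and the belief $W$ becomes
$$W[Z\to z]=\{w\in W: z(w)\ge y(w)\text{ for all }y\in Z\}.$$
After $T$ rounds the belief is $W_T$, and the policy names a product $\hat x_T$.

Probabilities refer to a user drawn uniformly from $W_0$. Ties have probability zero, so given the history the user is uniform on the current belief. The letters $c,C$ denote positive constants that depend only on $d$ and may change between occurrences.

### 2.2 Regret-based Elicitation

**Definition 1** ([3, 12]) *The setwise max regret of a slate and the setwise minimax regret of a belief are*
$$SMR(Z,W)=\max_{w\in W}\Big[h(w)-\max_{z\in Z}z(w)\Big],\qquad SMMR(W)=\min_{1\le|Z|\le k}SMR(Z,W).$$
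*For single products, $MR(x,W)=SMR(\{x\},W)$ and $MMR(W)=\min_xMR(x,W)$.*

**Observation 1** *For every possible answer $z$, we have $MR(z,W[Z\to z])\le SMR(Z,W)$.*

Several strategies select queries using these quantities. They include the current solution strategy [3], and the optimal sets and chains of adversaries of [12]. We know of no earlier convergence rate for any of them that is uniform over catalogs.

Fast elicitation is possible when queries need not be good recommendations. For the related regret ratio, $O(d\log(d/\varepsilon))$ comparisons of artificial products achieve regret $\varepsilon$ [10]. Zhang, Tatti and Gionis [16], building on [8], use $O(d\log^2(d/\varepsilon)\log|X|)$ comparisons of real products. Without interaction, a list of $N$ products has worst-case regret ratio of order $N^{-2/(d-1)}$ (see [15]). Our rate for max regret is therefore that of a list of $kT$ products in a problem with one attribute fewer.

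Other guarantees concern different criteria. Dragone et al. [5] bound the average regret of a perceptron method. Astudillo et al. [1] prove an asymptotic $o(1/T)$ bound for Bayesian recommendation pairs on a fixed finite catalog, under regularity assumptions. Deb et al. [4] study noisy comparisons constrained by a baseline item.

### 2.3 Geometric Tools

We use Helly's theorem, John's theorem, and three further facts about a nonempty compact convex set $K\subset\mathbb R^m$ (see [11]). Write $\operatorname{osc}_K\ell=\max_K\ell-\min_K\ell$.

- **(G1)** If $g$ is the centroid of $K$ and $\ell$ is affine, then $\max_K\ell\ge\ell(g)+\operatorname{osc}_K\ell/(m+1)$.
- **(G2)** If $K$ has diameter at most $4$ and $t\le2$, the points within distance $t$ of its boundary have volume at most $Ct$.
- **(G3)** (Dudley [6]) If $K\subseteq B$ and $0<\rho\le1$, some intersection of at most $C\rho^{-(m-1)/2}$ closed halfspaces contains $K$ and lies in $K+\rho B$.

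## 3. NEAR-OPTIMAL RECOMMENDATION SETS

### 3.1 A Faithful Policy

**Definition 2** *A policy is $\alpha$-faithful if every slate $Z$ that it shows at a belief $W$ satisfies $SMR(Z,W)\le\alpha\,SMMR(W)$.*

Fix $\alpha\in(1,2]$. Our policy maintains an *incumbent* $x$, initially arbitrary. A *challenge* is a round that shows $x$ with up to $k-1$ other products, after which the user's choice becomes the incumbent.

A challenge respects Definition 2 whenever $MR(x,W)\le\alpha\,SMMR(W)$. Before each challenge we restore this condition, updating $W$ after every answer:

- **While** $MR(x,W)>\alpha\,SMMR(W)$:
  - **Repeat:** show an optimal set and call the user's choice $z$ (a *forced* round), **until** $SMR(\{x,z\},W)\le\alpha\,SMMR(W)$.
  - Show $\{x,z\}$ and make her choice the incumbent (a *merge* round).

Challenges come in *cycles* of three. For $j\ge0$, *block* $j$ consists of cycles $2^j,\dots,2^{j+1}-1$. It uses the tolerance $\varepsilon=\exp(-\kappa2^j)$, where $\kappa>0$ is a small constant depending on $d$. The three challenges are:

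1. **Prove.** For $i=1,\dots,k-1$, choose $(y_i,w_i)\in X\times W$ to maximize $y(w)-\max\{x(w),y_1(w),\dots,y_{i-1}(w)\}$. Show $x,y_1,\dots,y_{k-1}$.
2. **Center.** Show $x$ and a product that is optimal at the centroid of $W$.
3. **Search.** Let $Y=\{y\in X:\max_W(y-x)>\varepsilon\}$ and $H_y=\{w:y(w)>x(w)\}$. Choose $y_1,\dots,y_{k-1}\in Y$ greedily, each $H_{y_i}$ covering as much new volume of $W$ as possible. Show them with $x$, or show $x$ alone if $Y$ is empty.

If $W$ is degenerate, centroids and volumes are taken in its affine hull. After $T$ rounds, the policy names a minimax regret product if at least $T/4$ rounds were forced. Otherwise it names the incumbent. It does not need to know $T$ in advance.

The Prove round is the setwise chain of adversaries of [12], started from the incumbent. The Search round is a probability-of-improvement rule, of a kind used in preferential Bayesian optimization (see the survey in [1]).

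**Observation 2** *On the current belief, the incumbent is at least as good as every earlier incumbent and every product shown in an earlier challenge. Hence its max regret and its true regret never increase.*

**Observation 3** *The policy is $\alpha$-faithful, and there are no more merge rounds than forced rounds. After $f$ forced rounds, $MMR(W)\le\alpha^{-f}$. The loop before each challenge terminates.*

**Proof** The first two claims hold by construction. Let $\rho$ be $SMR(\{x,z\},W)$ while some $z$ awaits merging, and $MR(x,W)$ otherwise. Initially $\rho\le1$. By Observation 1, challenges and merges do not increase $\rho$. After a forced round, the new $\rho$ is at most the max regret of $z$, which is less than $1/\alpha$ times the old $\rho$. This gives the bound on $MMR$. A finite catalog generates finitely many beliefs, so $\rho$ can decrease only finitely often. ∎

### 3.2 Reducing Max Regret

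We first bound the length of a chain of adversaries at one scale of regret. The proof adds a unit normal to each witness. This device is due to Dudley [6] and is also used to analyze adaptive polytope approximation [7].

**Lemma 1** *Let $W\subseteq\Delta$ be compact and convex, and let $0<r\le1$. Let $w_1,\dots,w_N\in W$, and let $\ell_1,\dots,\ell_N$ be affine functions with gradients of norm at most $\sqrt d$. Suppose*
$$\max_W\ell_i\le r,\qquad \ell_i(w_i)>3r/4,\qquad \ell_i(w_j)<r/4\quad(i<j).$$
*Then $N\le Cr^{-1/\gamma}$.*

**Proof** For $i<N$, the function $\ell_i$ varies by more than $r/2$ on a set of diameter at most $\sqrt2$. Hence $s_i=|\nabla\ell_i|>r/3$. Put $n_i=\nabla\ell_i/s_i$. Group these indices by the interval $[s,3s/2)$ containing $s_i$, where $s=(r/3)(3/2)^a$ for $a=0,1,\dots$

For $i<j$ in one group,
$$\langle n_i,w_i-w_j\rangle>\frac r{3s},\qquad \langle n_j,w_j-w_i\rangle>-\frac r{4s}.$$
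Let $q_i=w_i+n_i$ and $t=\sqrt{r/(3s)}\le1$. Adding the two inequalities gives
$$|q_i-q_j|^2\ge4\langle n_i-n_j,\,w_i-w_j\rangle>t^2.$$

The point $q_i$ lies in $W+B$. Since $\max_W\ell_i-\ell_i(w_i)<r/4$, moving $q_i$ a distance $r/(4s)\le t$ along $n_i$ takes it outside $W+B$. The balls of radius $t/2$ about the $q_i$ are therefore disjoint and lie within $2t$ of the boundary of $W+B$. By (G2), the group has at most $Ct^{1-m}=C(3s/r)^{1/\gamma}$ members. Summing this geometric series over $s\le\sqrt d$ proves the lemma. ∎

For $0<b\le1$, define
$$\Lambda(b)=\log(2/b)+b^{-1/\gamma}/k.$$

**Lemma 2** *Suppose the incumbent has max regret at most $r\in(0,1]$. From then on, at most $Cr^{-1/\gamma}/k$ Prove rounds show a slate of setwise max regret above $3r/4$. Consequently, the incumbent has max regret at most $b$ after $C\Lambda(b)$ Prove rounds.*

**Proof** Let $x_0$ and $W$ be the incumbent and belief at the starting time. List in order all pairs $(y_i,w_i)$ chosen in the Prove rounds in question, and put $\ell_i=y_i-x_0$. Then $\ell_i\le r$ on $W$, and $y_i(w_i)=h(w_i)$.

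The maximum attained by each pair is at least the setwise max regret of the completed slate. By Observation 2, $h(w_j)$ therefore exceeds both $x_0(w_j)$ and every $y_i(w_j)$ with $i<j$ by more than $3r/4$. Thus $\ell_j(w_j)>3r/4$. Since $h(w_j)\le x_0(w_j)+r$, we also get $\ell_i(w_j)<r/4$. Each round contributes $k-1$ pairs, so Lemma 1 gives the first claim.

By Observation 1, any other Prove round leaves an incumbent of max regret at most $3r/4$. Now sum $1+Cr^{-1/\gamma}/k$ over the values $r=(3/4)^a$ that exceed $b$. ∎

### 3.3 Reducing True Regret

Fix a block with $n$ cycles and tolerance $\varepsilon=e^{-\kappa n}$. At a Search round, let
$$D=W\cap\bigcup_{y\in Y}H_y,\qquad p=\frac{\operatorname{vol}D}{\operatorname{vol}W}.$$
For users in $W\setminus D$, the incumbent has true regret at most $\varepsilon$. An *upset* occurs when the user selects a challenger in a Search round.

The argument has three parts. The probability of an upset is bounded below in terms of $p$. Cycles with an upset or with large $p$ are few. Finally, whenever $p$ is small, the user probably lies outside $D$, and then she stays outside it for the rest of the block.

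For $k=2$, the next lemma is a form of the wet-part estimate for convex bodies [2]. We include a proof.

**Lemma 3** *In a Search round, $H_{y_1}$ covers at least a fraction $cp^{1+1/\gamma}$ of $W$. The conditional probability of an upset is at least*
$$\psi(p)=c\,p\min\{1,kp^{1/\gamma}\}.$$

**Proof** Assume $p>0$. By John's theorem, an affine change of coordinates gives $B/m\subseteq W\subseteq B$. The set $K=W\setminus D$ is compact and convex. If it is empty, Helly's theorem gives at most $m+1$ sets $H_y$ that cover $W$, and the first claim follows.

Otherwise, use (G2) to choose $\rho=cp$ so that $(K+\rho B)\setminus K$ has volume at most $(p/2)\operatorname{vol}W$. Take the $N\le Cp^{-1/\gamma}$ halfspaces given by (G3). At least a fraction $p/2$ of $W$ lies outside their intersection. Hence the complement $G$ of one of them contains a fraction at least $p/(2N)$ of $W$.

The convex set $W\cap G$ misses $K$. By Helly's theorem, at most $m+1$ sets $H_y$ cover it. One of these covers a fraction at least $p/(2N(m+1))$ of $W$, which proves the first claim.

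As long as the greedy procedure has covered less than a fraction $p/2$, the uncovered part of $W$ is convex and has at least half its volume. At least a fraction $p/2$ of that part lies in $D$. The preceding argument, applied to that part, shows that the next choice covers a further fraction $cp^{1+1/\gamma}$ of $W$. The total is at least $\min\{p/2,\,c(k-1)p^{1+1/\gamma}\}$. ∎

We measure progress by $V(W)=\operatorname{vol}(W+\varepsilon B)$, a potential used in contextual search [9].

**Lemma 4** *Let $W'\subseteq W$ be beliefs, let $\ell$ be a difference of two products, and let $0<\theta\le1$. If*
$$\max_W\ell-\max_{W'}\ell\ge\theta\operatorname{osc}_W\ell\quad\text{and}\quad\operatorname{osc}_W\ell\ge\varepsilon,$$
*then $V(W')\le(1-c\theta^m)V(W)$.*

**Proof** Put $K=W+\varepsilon B$ and $K'=W'+\varepsilon B$. The difference between the two maxima of $\ell$ is unchanged, while $\operatorname{osc}_K\ell\le(1+2\sqrt d)\operatorname{osc}_W\ell$. Shrink $K$ toward a maximizer of $\ell$ with ratio $\theta/(2+2\sqrt d)$. The resulting copy lies in $K\setminus K'$. ∎

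Call a cycle *busy* if its Search round has $p\ge1/2$ or ends in an upset.

**Lemma 5** *With probability one, the block has at most $C\log(2/\varepsilon)$ busy cycles.*

**Proof** The potential never increases and lies between $c\varepsilon^m$ and $C$. It suffices to show that each busy cycle multiplies it by at most $1-c$. Let $x$ be the incumbent entering the Search round, and let $W'$ be the belief after that round.

*Suppose a challenger $y$ wins.* Let $W$ be the belief entering the Center round, $g$ its centroid, and $y^\circ$ the product chosen there. Put $\ell=y^\circ-y$, so that $\ell(g)\ge0$.

By Observation 2, $x\ge y^\circ$ on the belief entering the Search round. Since $y\in Y$, it follows that $\min_W\ell<-\varepsilon$, and so $\operatorname{osc}_W\ell>\varepsilon$. On $W'$ we have $y\ge x\ge y^\circ$, so $\max_{W'}\ell\le0$. By (G1), $\max_W\ell\ge\operatorname{osc}_W\ell/d$. Lemma 4 applies with $\theta=1/d$.

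*Suppose $x$ wins and $p\ge1/2$.* Now let $W$ be the belief entering the Search round. Put $\ell=y_1-x$, $M=\max_W\ell>\varepsilon$, and $\omega=\operatorname{osc}_W\ell$. We have $\ell\le0$ on $W'$, so $\omega\ge M$.

By Lemma 3, $\ell>0$ on a fraction $q\ge c$ of $W$. Shrinking $W$ toward a minimizer of $\ell$ with ratio $1-M/\omega$ gives a set on which $\ell\le0$. Therefore
$$1-mM/\omega\le(1-M/\omega)^m\le1-q.$$
Lemma 4 applies with $\theta=q/m$. ∎

We now fix $\kappa$ so small that, for large $n$, at most $n/2$ cycles of the block are busy.

**Lemma 6** *For $n\ge n_0(d,k)$, the incumbent at the end of the block has true regret above $e^{-\kappa n}$ with probability at most $C(kn)^{-\gamma}$.*

**Proof** Number the cycles of the block $1,\dots,n$. Let $D_s,p_s$ be the values of $D,p$ at the $s$th Search round, and let $A_s$ be the event that the user lies in $D_s$. Then $p_s$ is the conditional probability of $A_s$ given the history before that round.

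The belief shrinks and the incumbent improves on it, so both $Y$ and $D$ shrink during the block. Thus $A_{s+1}\subseteq A_s$. An upset in cycle $s$ almost surely implies $A_s$. It suffices to bound $\Pr(A_n)$.

*Spells.* A *spell* starts at the first cycle with $p_s<1/2$ that is not part of an earlier spell. It lasts through the first upset at or after its start, or to the end of the block. A spell starting at $\sigma$ can end in an upset only if $A_\sigma$ holds, which has conditional probability below $1/2$. Hence an $i$th spell occurs with probability at most $2^{1-i}$.

*One spell.* Condition on a history at which a spell starts in cycle $\sigma$. For $0\le u\le n-\sigma$, let $E_u$ be the event that cycles $\sigma,\dots,\sigma+u-1$ have no upset. Put
$$a_u=\Pr(E_u\cap A_{\sigma+u})=\mathbb E[p_{\sigma+u}\mathbf 1_{E_u}].$$
Lemma 3 and the nesting of the events $A_s$ give
$$a_{u+1}\le a_u-\mathbb E[\psi(p_{\sigma+u})\mathbf 1_{E_u}]\le a_u-\psi(a_u/2).$$
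For the last step, note that $\psi(p)/p$ is nondecreasing, and that histories with $p_{\sigma+u}\ge a_u/2$ contribute at least $a_u/2$ to $a_u$.

The sequence therefore passes from at most $r$ to at most $r/2$ within $C(1+r^{-1/\gamma}/k)$ steps. Summing over dyadic $r$ shows that $a_u\le b$ once $u\ge C\Lambda(b)$. In particular,
$$a_u\le C(ku)^{-\gamma}\qquad\text{for }u\ge u_0(d,k).\tag{1}$$

*All spells.* Every cycle that is not busy belongs to a spell, so the spells have total length at least $n/2$. Since $\sum_i i^{-2}<2$, for some $i$ the $i$th spell is longer than $u_i=\lfloor n/(4i^2)\rfloor$. If $A_n$ also holds, the event defining $a_{u_i}$ occurs for that spell.

We apply (1) for $i\le n^{1/4}$, and use only the bound $2^{1-i}$ for larger $i$. For $n\ge n_0(d,k)$ this gives
$$\Pr(A_n)\le C\sum_{i\le n^{1/4}}2^{1-i}i^{2\gamma}(kn)^{-\gamma}+2^{2-n^{1/4}}\le C(kn)^{-\gamma}.\qquad∎$$

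### 3.4 Convergence

**Theorem 1** *Let $d\ge3$, $k\ge2$ and $\alpha\in(1,2]$. There is a $T_0=T_0(d,k,\alpha)$ such that, for every catalog, every initial belief and every $T\ge T_0$, the $\alpha$-faithful policy of Section 3.1 satisfies:*

*(a) $MR(\hat x_T,W_T)\le C(kT)^{-\gamma}$ for every user;*

*(b) the true regret of $\hat x_T$ exceeds $\alpha^{-cT}$ with probability at most $C(kT)^{-\gamma}$;*

*(c) the expected true regret of $\hat x_T$ is at most $C(kT)^{-2\gamma}$.*

**Proof** On histories with at least $T/4$ forced rounds, $\hat x_T$ has max regret at most $\alpha^{-T/4}$ by Observation 3. For large $T$ this meets the regret bounds in both (a) and (b).

On all other histories, more than $T/2$ rounds were challenges, so at least $\lfloor T/6\rfloor$ cycles are complete. Lemma 2 with $b=C(kT)^{-\gamma}$ gives (a).

The last block contained in the first $\lfloor T/6\rfloor$ cycles depends only on $T$ and has $n>T/24$ cycles. Apply Lemma 6 to this block. Observation 2 carries its guarantee forward to round $T$. Since $e^{-\kappa n}\le\alpha^{-\kappa T/24}$, this gives (b).

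By (a) and (b), the expected true regret is at most $\alpha^{-cT}+C(kT)^{-2\gamma}$, which gives (c) for large $T$. ∎

If users have density at most $L$ relative to the uniform distribution, the probability in (b) and the expectation in (c) grow by at most a factor $L$. The policy need not know this density.

## 4. LOWER BOUNDS

We now show that each rate in Theorem 1 is optimal. We describe catalogs as finite families of affine functions $f$. If $|f|\le M$ on $\Delta$ for all of them, the functions $1/2+f/(2M)$ are products in $[0,1]^d$. This rescaling preserves choices and faithfulness, and divides all regrets by $2M$.

Some constructions use *round coordinates*, meaning affine coordinates in which $2B\subseteq\Delta\subseteq CB$. We also use the fact that the unit sphere contains $N$ points at mutual distance at least $cN^{-1/(m-1)}$.

**Theorem 2** *Let $d\ge3$ and $k\ge2$. The following bounds hold for every $\alpha$-faithful policy, including randomized ones.*

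*(a) For $\alpha\ge1$ and $T\ge1$, put $\rho=c\alpha^{-1}(kT)^{-\gamma}$. There is a catalog, with $W_0=\Delta$, on which $\hat x_T$ has true regret at least $\rho$ with probability at least $\rho$. Moreover, $MMR(W_T)\ge\rho$ for at least half of the users.*

*(b) For $\alpha\in(1,2]$ and $T\ge T_1(d,k,\alpha)$, there are a catalog and an initial belief on which $\hat x_T$ has true regret at least $\alpha^{-2T}$ with probability at least $1/3$.*

Part (a) matches the max regret, the exceptional fraction and the expected regret in Theorem 1. Part (b) matches its exponential rate.

**Proof** The instances do not depend on the policy, so we may fix its random choices.

(a) Use the coordinates $u=(w_1,\dots,w_{d-2})$ and $b=w_{d-1}$. Let $Q=[\frac1{4d},\frac1{2d}]^{d-2}$ and $\eta=1/(2d\alpha)$. Choose $s=c(kT)^{-1/(d-2)}\le1/(8d)$ so that any $kT$ balls of radius $2s$ cover at most half of $Q$. The catalog consists of $0$ and the affine functions
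$$y_v(u,b)=\eta\big(|u|^2-|u-v|^2\big)-b,$$
where $v$ ranges over a finite $s$-net in $Q$. All are bounded by a constant.

The product $0$ has max regret at most $\eta$. At the point $o$ given by $u=0$ and $b=1$, every other product has value at most $-1$. Since $\alpha\eta<1$, a faithful slate must contain $0$ whenever the belief contains $o$. The answer $0$ keeps $o$ in the belief.

Consider the history in which all $T$ answers are $0$. At most $kT$ products $y_v$ are shown or finally named. At least half of the points $u\in Q$ are farther than $2s$ from all the corresponding $v$. For such $u$, take
$$\eta(|u|^2-4s^2)<b<\eta(|u|^2-2s^2).$$
These users lie in $\Delta$ and have total probability at least $c\eta s^2$. They give negative value to every $y_v$ shown or named, so they produce this history and value $\hat x_T$ at most $0$. A net point within $s$ of $u$ gives them value greater than $\eta s^2$. This proves the first claim.

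At the end of this history, $0$ has max regret at least $\eta s^2$, and every other product has max regret at least $1$. All users with $b>\eta$ produce the history, and they have probability $(1-\eta)^m\ge1/2$.

(b) Use round coordinates and let $W_0=B$. For $\lambda=c(kT)^{-\gamma}$, choose $(k-1)T$ unit vectors with $1-\langle p_i,p_j\rangle\ge3\lambda$ for $i\ne j$. Divide them into $T$ groups of size $k-1$. Put
$$\beta=\alpha(1+1/T),\qquad r_t=\lambda\beta^{-t},\qquad \varepsilon=r_{T+1}/(3T).$$
Fix a unit vector $e$. The catalog consists of $z^\pm(w)=\pm\varepsilon\langle e,w\rangle$ and, for each $p_i$ in group $t$,
$$y_i(w)=\langle p_i,w\rangle-1+r_t.$$

We claim that, while the user keeps answering $z^+$ or $z^-$, the slate in round $t$ consists of group $t$ and exactly one of $z^\pm$. Suppose this has held so far. Then the belief contains the origin and every $p_i$ in groups $t,\dots,T$. Products from earlier groups have value at most $\varepsilon$ on it.

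Group $t$ together with $z^+$ therefore has setwise max regret at most $r_{t+1}+\varepsilon$. A slate that omits $y_i$ from group $t$ has regret at least $r_t-\varepsilon$ at $p_i$. A slate that omits both $z^\pm$ has regret at least $1-\lambda\ge r_t$ at the origin. Finally,
$$r_t-\alpha r_{t+1}=\alpha r_{t+1}/T\ge3\alpha\varepsilon>(1+\alpha)\varepsilon,$$
so neither omission is faithful. The claim follows.

All users with $|w|<1-2\lambda$ thus produce the same history. For sufficiently small constants, those among them with $\langle e,w\rangle\ge c$ have probability at least $1/3$, as do those with $\langle e,w\rangle\le-c$. Any final product has true regret at least $2c\varepsilon$ on one of these two sets. After rescaling, this is at least $c(kT)^{-\gamma}T^{-1}\alpha^{-T}$, which exceeds $\alpha^{-2T}$ for large $T$. ∎

## 5. EXACTLY OPTIMAL SETS

We turn to $\alpha=1$, the policy that always shows a minimax optimal set as in [12].

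### 5.1 The Limit of Myopic Optimality

The obstacle is easiest to see for pairs. Suppose a compromise product has two equally bad worst cases. Adding the ideal product for either one leaves setwise max regret unchanged. Adding a product that helps very slightly in both reduces it. The optimizer must take the second option, although the resulting question removes only a sliver of the belief. We show that this situation can recur for as long as we like.

**Theorem 3** *Let $d\ge3$ and $k\ge2$.*

*(a) Every $1$-faithful policy has $MMR(W_T)\le Ck^{-\gamma}$ for all $T\ge C\log k$.*

*(b) For every $n\ge1$ and $\xi\in(0,1/4]$, there are a catalog of $(k-1)(n+2)+1$ products and a polytope $W_0$ with the following property. For at least a fraction $c$ of users, the optimal set is unique in each of the first $n$ rounds of a $1$-faithful policy, and $MMR(W_n)\ge ck^{-\gamma}$. Yet another policy reaches max regret at most $\xi$ in two rounds for every user. For $k=2$, one may take $W_0=\Delta$.*

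**Proof** (a) Suppose $MMR(W)\le r$, where $Ck^{-\gamma}\le r\le1$. By Lemma 2, the Prove slate built on a minimax product has setwise max regret at most $3r/4$. So does an optimal slate. Apply Observation 1 and iterate from $r=1$.

(b) We construct $W_0$ and affine functions $b_i,a_i^+,a_i^-$, for $1\le i<k$, that are nonnegative on $W_0$ and satisfy:

- **(i)** Some $o\in W_0$ has $b_i(o)\ge3$ for all $i$.
- **(ii)** For each $i$, each sign and each $\beta\in[0,1/4]$, some point $v_i^\pm(\beta)\in W_0$ has $b_i=\beta$, $a_i^\pm=0$, $a_i^\mp\ge1$, and $b_j\ge1$ for all $j\ne i$.

*The geometry.* For $k=2$, take $W_0=\Delta$ and
$$b_1=4(w_3+\dots+w_d),\qquad a_1^+=2w_2,\qquad a_1^-=2w_1.$$
Here $o$ is the third vertex of $\Delta$. The points in (ii) lie on the edges joining it to the first two vertices.

For general $k$, use round coordinates and let $\phi=ck^{-1/(m-1)}\le1/10$. Choose unit vectors $p_1,\dots,p_{k-1}$ at mutual angles at least $7\phi$, and unit vectors $q_i\perp p_i$. Put $p_i^\pm=p_i\cos2\phi\pm q_i\sin2\phi$ and
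$$b_i(w)=\frac{1-\langle p_i,w\rangle}{\sin^2\phi},\qquad a_i^\pm(w)=\frac{1-\langle p_i^\pm,w\rangle}{\sin^2\phi}.$$
Let $W_0$ be the part of $\Delta$ where all these functions are nonnegative. It contains $B$, and the origin satisfies (i).

Along the segment from $p_i\pm q_i\tan\phi$ to $p_i^\pm$, the function $b_i$ increases from $0$ to $2$, while $a_i^\pm=0$ and $a_i^\mp\ge4$. Points of this segment have norm at most $1/\cos\phi$. They make an angle of at least $3\phi$ with each of $p_j,p_j^+,p_j^-$ for $j\ne i$. Since $\cos3\phi/\cos\phi=1-4\sin^2\phi$, all functions with index $j\ne i$ are at least $4$ there. This proves (ii).

In both constructions the functions are bounded by $Ck^\gamma$ on $\Delta$. At least a fraction $c$ of users have $b_i>1/4$ for all $i$.

*The catalog.* Put $\theta=1/(2n)$, $\eta_t=1-t\theta$ and $\delta_t=\xi(1-\theta^t)$. The products are
$$0,\qquad z_i^\pm=1-b_i-a_i^\pm,\qquad y_{i,t}=\eta_t(\delta_t-b_i)\quad(1\le t\le n).$$
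Let $g_t=\eta_t(\delta_t-\delta_{t-1})>0$. For $s>t$ we have $\eta_s\le\eta_t(1-\theta)$, and hence
$$\eta_s(\delta_s-\delta_{t-1})<\eta_t(1-\theta)\,\xi\theta^{t-1}=g_t.\tag{2}$$

*The conversation.* Suppose the belief before round $t$ is $W_0\cap\{b_i\ge\delta_{t-1}\text{ for all }i\}$, as it is for $t=1$. Put
$$Z_t=\{0,y_{1,t},\dots,y_{k-1,t}\},\qquad \rho_t=1-\delta_{t-1}-g_t\in[3/4,1).$$
On this belief,
$$z_i^\pm-y_{i,t}\le1-\eta_t\delta_t-(1-\eta_t)b_i\le\rho_t,$$
and every $y_{i,s}$ is at most $\xi$. Thus $Z_t$ has setwise max regret at most $\rho_t$.

Conversely, let $Z$ be any slate with setwise max regret at most $\rho_t$. At $o$, every nonzero product has value at most $-1$, so $0\in Z$. At $v_i^\pm(\delta_{t-1})$, the product $z_i^\pm$ has value $1-\delta_{t-1}$, so some member of $Z$ has value at least $g_t$ there. By (ii) and (2), only $z_i^\pm$ and $y_{i,t}$ qualify.

For each $i$, then, $Z$ contains either $y_{i,t}$ or both $z_i^+$ and $z_i^-$. Only $k-1$ places remain after $0$, so $Z=Z_t$. Hence $Z_t$ is the unique optimal set.

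A user with all $b_i>1/4$ selects $0$. The belief becomes $W_0\cap\{b_i\ge\delta_t\text{ for all }i\}$, which completes the induction. After $n$ rounds, $0$ has max regret at least $1-\delta_n\ge3/4$, and every other product has max regret at least $1$. Rescaling gives $MMR(W_n)\ge ck^{-\gamma}$.

Finally, another policy can show $0$ with all the $z_i^+$, and then the winner with all the $z_i^-$. The second winner is at least as good as $0$ and every $z_i^\pm$ on the resulting belief. Its max regret is therefore at most $\xi$. ∎

### 5.2 The Current Solution Strategy

The current solution strategy [3] compares a minimax product with its strongest adversary. It differs from a Prove round with $k=2$ only in using the minimax product in place of the incumbent. This difference is enough to lose the guarantee of Lemma 2.

**Proposition 1** *For every $n$, there is a catalog of $n+2$ products with two attributes and $W_0=\Delta$ with the following property. For at least $7/8$ of the users, the current solution strategy has minimax regret at least $1/16$ before each of its first $n$ queries. A single different comparison gives every user max regret zero.*

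**Proof** Parameterize users by $b\in[0,1]$. Choose $0=\beta_0<\beta_1<\dots<\beta_n\le1/8$ and put $s_t=(1-4\beta_{t-1})/(1-\beta_{t-1})$. The slopes $s_t\in[4/7,1]$ strictly decrease. By taking each successive gap small enough, we can ensure that
$$s_t(\beta_t-\beta_{t-1})>s_{t+1}(\beta_n-\beta_{t-1})\qquad(t<n).\tag{3}$$
The products are $0$, $z=1-4b-\zeta$, and $x_t=s_t(\beta_t-b)$ for $1\le t\le n$.

First let $\zeta=0$ and consider the belief $[\beta_{t-1},1]$. Regret is convex, so it is maximized at an endpoint. The regret of $x_t$ at both endpoints is $s_t(1-\beta_t)\in[1/2,1]$. By (3), every other product except $z$ has a lower value than $x_t$ at the left endpoint. The product $z$ has regret $3$ at the right endpoint. So $x_t$ is the unique minimax product.

For small $\zeta>0$ this remains true for all $t\le n$. The regret of $x_t$ is then maximized only at $b=1$, so its unique adversary is $0$. Every user with $b>1/8$ prefers $0$ to $x_t$, which leaves the belief $[\beta_t,1]$. Rescaling with $M=4$ gives the bound $1/16$.

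On the other hand, $h=\max\{0,z\}$, so comparing $0$ with $z$ identifies an optimal product. ∎

## 6. CONCLUSIONS

We have determined the worst-case convergence rates of noiseless, linear-utility elicitation when every query must be a near-optimal recommendation set. For any fixed slack $\alpha\in(1,2]$, the optimal max regret is of order $(kT)^{-2/(d-2)}$. True regret is exponentially small outside a fraction of users of that same order. Without slack, myopically optimal queries can make almost no progress for arbitrarily long. The analysis suggests a design rule: keep the user's favorite on display, and depart from it only when an optimal set improves max regret by a definite factor.

Our constants depend on $d$ and may be exponentially large or worse, so the theorems are not numerical predictions for catalogs with many attributes. The hard catalogs depend on the horizon. Theorem 2(b), and Theorem 3(b) for $k>2$, also use specially chosen initial beliefs. The best dependence on $d$ and the corresponding rates for noisy choices remain open.
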